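# Safe Policy Improvement in Polynomial Time: $N^{5/4}$ Samples Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A *safe* learner uses a batch of data to return a policy together with a guaranteed improvement over a baseline. Minimizing the robust baseline regret is a natural way to do this, but it is NP-hard. We determine how much extra data it takes to avoid this hardness in tabular MDPs. Suppose that on a given MDP some safe learner certifies an improvement by a stationary policy from $N$ samples. This learner may be inefficient and tailored to the MDP. We show that, at high confidence, exact robust baseline regret minimization certifies the same improvement from $N$ samples. We give a polynomial-time algorithm that certifies a $1-\varepsilon$ fraction of it from $N^{5/4}$ samples. Both bounds hide factors polynomial in the size of the MDP, the horizon, $1/\varepsilon$, and the logarithm of the inverse failure probability. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent $5/4$ is optimal. Our policy remembers one past state, and efficient learners that return stationary policies cannot achieve any exponent below $3/2$.

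## 1 Introduction

Before replacing a working policy, a decision maker wants evidence that the replacement is better. The evidence usually comes from historical data that cover some parts of the system well and others poorly. An improvement can often be guaranteed even so, because an error in the model may affect the old and the new policy in the same way.

Petrik, Chow, and Ghavamzadeh (2016) turned this observation into the *robust baseline regret* objective, which compares the two policies in the same worst-case model. They proved that the objective is NP-hard to optimize, proposed a heuristic, and asked for approximate algorithms with guarantees. Engelen et al. (2026) recently strengthened the hardness results. Tractable alternatives bound the returns separately (Thomas et al., 2015) or allow a small loss relative to the baseline (Laroche et al., 2019). The objective was extended to function approximation under the name *relative pessimism* (Cheng et al., 2022; Bhardwaj et al., 2023), and Narang et al. (2024) exploit similar cancellations for policy identification.

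These results do not say what the hardness costs. With enough data, the estimated model is accurate and safe improvement is easy. The question is therefore how much more data an efficient learner needs than an unrestricted one. We answer it, up to polynomial factors, by comparing with the best safe learner for each individual instance. If that learner returns stationary policies and uses $N$ samples, the requirements are as follows.

| Learner | Samples | Source |
|---|---|---|
| Exact robust baseline regret minimization | $N$ | Theorem 1 |
| Best polynomial-time learner | $N^{5/4}$ | Theorems 2 and 4 |
| Polynomial time, stationary policies only | exponent at least $3/2$ | Theorem 3 |
| Separate bounds on the two returns | exponent at least $2$ | Section 4 |

Trade-offs between time and data are known in other learning problems, under cryptographic or average-case assumptions (Decatur et al., 1999; Berthet and Rigollet, 2013; Daniely et al., 2013). In reinforcement learning, computational gaps are known under function approximation (Kane et al., 2022), whereas minimax-optimal tabular learning is efficient (Azar et al., 2013). The gap here is tabular, rests on a worst-case assumption, and has matching upper and lower exponents.

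Section 2 introduces the setting. Section 3 defines the benchmark, states the four theorems, and describes the algorithm. Section 4 compares with the standard methods. The proofs are in the appendices.

## 2 Preliminaries

We consider a discounted MDP with a finite state set $\mathcal X$ and a finite, nonempty action set in each state. State-action pairs are denoted by $i=(x,a)$, and there are $n\ge2$ of them. The learner knows the initial distribution $p_0$, the discount factor $\gamma\in(0,1)$, and a stationary, possibly randomized baseline $\pi_B$. It also knows which pairs, if any, are *terminal* and end the episode. We write $H=1/(1-\gamma)$.

A *model* $M=(P,r)$ specifies the rest. Here $P(\cdot|i)$ is the next-state distribution, taken to be zero for terminal pairs. The reward is $\pm1$ with mean $r(i)$, independently of the next state. We call $M$ *noisy* if $\|r\|_\infty\le1/2$. As in Laroche et al. (2019), both rewards and transitions must be estimated. With $\rho$ denoting the expected discounted return, the improvement of a policy is
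$$\Delta(\pi,M)=\rho(\pi,M)-\rho(\pi_B,M).$$
Policies may be randomized and depend on the history. The set of stationary randomized policies is $\Pi_R$.

A *batch with counts $N$* contains $N(i)\ge1$ independent samples from each pair $i$. We write $N_{\max}=\max_iN(i)$, which is within a factor $n$ of the total sample size. Let $\widehat M=(\widehat P,\hat r)$ be the empirical model. With the Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$, define
$$\operatorname{dist}_i(M,M')=\max\big\{h\big(P(\cdot|i),P'(\cdot|i)\big),\ |r(i)-r'(i)|\big\}.$$
For a failure probability $\delta$, let $L=n\lceil\log_2(4n^2/\delta)\rceil$. The *error function* $e(i)$ is a rational number between $\sqrt{L/N(i)}$ and $2\sqrt{L/N(i)}$. The *uncertainty set*
$$\Xi=\{M':\operatorname{dist}_i(M',\widehat M)\le e(i)\text{ for all }i\}$$
contains the true model with probability at least $1-\delta$ (Appendix A).

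Given a substochastic kernel $Q$, we write $d^\pi_x$ for the discounted occupancy measure of $\pi$ on pairs, starting from $x$. We write $d^\pi$ when starting from $p_0$, put $d^\pi(y)=\sum_ad^\pi(y,a)$, and abbreviate $d^{\pi_B}$ to $d^B$. For a reward vector $w$, let $v_w$ be the value function of the baseline under $(Q,w)$. Its advantage function is
$$A_w(x,a)=w(x,a)+\gamma(Qv_w)(x,a)-v_w(x).$$
Since $A_w$ is linear in $w$, there is a matrix $Z$ with $\langle f,A_w\rangle=\langle Zf,w\rangle$ for all $f$ and $w$.

## 3 Certified Policy Improvement

**Definition 1 (Safe Learner).** A learner maps a batch to a policy $\pi$ and a certificate $\zeta\ge0$. It is *$\delta$-safe* if $\Pr[\Delta(\pi,M)<\zeta]\le\delta$ for every model $M$ and all counts.

**Definition 2 (Benchmark).** The benchmark $\zeta^\star(M,N)$ is the supremum of all $g$ for which some $\delta$-safe learner with outputs in $\Pi_R$ returns $\zeta\ge g$ with probability at least $1/2$, on a batch from $M$ with counts $N$.

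We call the learner in Definition 2 the *rival*. It has unlimited computation and may be designed for $M$, but it must be safe in every model. A learner that receives counts $RN$ has *overhead* $R$. It thus gets more data with the same coverage.

### 3.1 Performance Bound

Robust baseline regret minimization returns a maximizer and the value of
$$\max_{\pi\in\Pi_R}\ \min_{M'\in\Xi}\ \Delta(\pi,M').\tag{1}$$
This learner is $\delta$-safe. At high confidence, it matches every rival with an overhead that does not depend on $N$.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Let $\delta\le2^{-7n^2}$, let $M$ be noisy, and let $N'\ge c_1n^4H^2\log(n/\delta)\,N$. On a batch from $M$ with counts $N'$, the value of (1) is at least $\zeta^\star(M,N)$ with probability at least $1-\delta$.*

The proof is in Appendix C.

### 3.2 Computational Complexity

For the lower bounds, let $\delta$ be any efficiently computable function of $n$ with values in $[2^{-7n^2},1/(20n^2)]$. An *efficient* learner may use time polynomial in $H$, the description of the instance, and the number of samples.

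We require only weak performance. A learner *tracks the benchmark with exponent $\alpha\ge0$* if there is a polynomial $K(n,H)$ for which the following holds. For every instance, every noisy $M$, and all $N$, the learner with overhead $\lceil KN_{\max}^{\alpha}\rceil$ returns $\zeta\ge n^{-1/4}\zeta^\star(M,N)$ with probability at least $1/2$.

**Theorem 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient $\delta$-safe learner tracks the benchmark with an exponent $\alpha<1/4$. This holds even if it may return arbitrary history-dependent policies.*

The proof is in Appendix D. The rival in that proof is (1) itself, so the gap is not caused by tailoring the rival to $M$.

### 3.3 Policy Class

Petrik et al. showed that safe improvement may require randomization. Efficient safe improvement at the optimal rate also requires memory. This resembles the separation between proper and improper learning of Pitt and Valiant (1988).

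**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient $\delta$-safe learner with outputs in $\Pi_R$ tracks the benchmark with an exponent $\alpha<1/2$. This holds already for $\gamma=1/4$.*

The proof is in Appendix E.

### 3.4 Approximate Algorithm

The algorithm solves one linear program for each choice of a number $u\in[\max_ie(i),1/(12nH)]$ and a set $C$ of nonterminal pairs, called *checkpoints*.

**Reference model.** Define
$$\lambda(i)=\big(e(i)/u\big)^2,\qquad Q(y|i)=(1-\lambda(i))\,\widehat P(y|i)\,\mathbf 1\{\widehat P(y|i)\ge\lambda(i)\}.$$
In this subsection, occupancies and $Z$ refer to this kernel. Let $\hat v$ be the value function of the baseline in $\widehat M$. Put $\hat w=\hat r+\gamma(\widehat P-Q)\hat v$ and $\Gamma=9n^2H^2$, and define
$$\operatorname{gain}(f)=\langle Zf,\hat w\rangle,\qquad \operatorname{risk}(f)=\frac\Gamma n\sum_ie(i)\,|(Zf)(i)|.$$

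**Policies.** The policy keeps a *label* $c\in\mathcal X\cup\{*\}$, initially $*$. It is specified by nonnegative vectors $f_c$ on pairs. In state $x$ with label $c$, it chooses $a$ with probability proportional to $f_c(x,a)$, or acts as $\pi_B$ if these numbers are all zero. After a transition from pair $i$ to state $y$, it does the following.

- It switches to $\pi_B$ forever, with probability $1$ if $\widehat P(y|i)<\lambda(i)$ and with probability $\lambda(i)$ otherwise.
- If it does not switch and $i\in C$, it sets the label to $y$.

The behavior between checkpoints is an option in the sense of Sutton et al. (1999). Rigter et al. (2021) also use options, to approximate minimax regret.

**The linear program.** Write $f=f_*+\sum_{c\in\mathcal X}f_c$ and $s_c=\gamma\sum_{i\in C}f(i)Q(c|i)$ for $c\in\mathcal X$. The constraints are, for all $x,c\in\mathcal X$,
$$\begin{aligned}\sum_af_*(x,a)&=p_0(x)+\gamma\sum_{i\notin C}f_*(i)Q(x|i),\\ \sum_af_c(x,a)&=s_c\mathbf 1\{x=c\}+\gamma\sum_{i\notin C}f_c(i)Q(x|i),\end{aligned}\tag{2}$$
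together with
$$d^B(i)/2\le f(i)\le2d^B(i)\qquad(i\in C).\tag{3}$$
The following quantities do not depend on the variables:
$$\sigma_c=\gamma\sum_{i\in C}d^B(i)Q(c|i),\qquad m=\gamma\sum_{i\in C}d^B(i)e(i)^2,\qquad\varphi(t)=\min\{ut,\sqrt{mt}\}.$$
Let $\omega_c$ be a power of two with $\varphi(\sigma_c)\le\omega_c\sigma_c\le2\varphi(\sigma_c)$, and let $\omega_c=0$ if $\sigma_c=0$. The objective is
$$J=\operatorname{gain}(f)-\operatorname{risk}(f)-8H\!\!\sum_{\substack{i\notin C\\ \text{nonterminal}}}\!\!e(i)f(i)-24nH\sum_{c\in\mathcal X}\omega_c\big(|\operatorname{gain}(f_c)|+\operatorname{risk}(f_c)\big).\tag{4}$$
Each absolute value enters with a negative sign, so maximizing $J$ is a linear program of polynomial size.

> **Algorithm 1: Checkpoint Baseline Regret Minimization**
>
> 1. For each power of two $u\in[\max_ie(i),1/(12nH)]$, compute $Q$ and $d^B$.
> 2. For each such $u$ and each of the at most $n+1$ sets $C=\{i\text{ nonterminal}:e(i)d^B(i)\ge t\}$ with $t>0$, maximize (4) subject to (2), (3), and $f_c\ge0$.
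> 3. Return the best policy and its value $J$. If no value is positive, return $(\pi_B,0)$.

**Theorem 4.** *Algorithm 1 runs in polynomial time and is $\delta$-safe. Moreover, there is an absolute constant $c_2$ with the following property. Let $\delta\le1/(20n^2)$ and $\varepsilon\in(0,1)$, let $M$ be noisy, and let*
$$N'\ \ge\ c_2\,n^{15}H^9\varepsilon^{-5}\log(n/\delta)\cdot N_{\max}^{1/4}\cdot N.$$
*On a batch from $M$ with counts $N'$, the algorithm returns $\zeta\ge(1-\varepsilon)\zeta^\star(M,N)$ with probability at least $1-\delta$.*

The proof is in Appendix F. The guarantee has no additive error, and the algorithm needs neither $N$ nor $\varepsilon$. We have not optimized the polynomial factor.

Informally, the exponent arises as follows. Ignore polynomial factors, let $u\approx R^{-1/2}$, and suppose the rival gains $D_0$. The error that fails to cancel is a product of two terms: the error $\sqrt{m\sigma_c}$ in the flow into a state $c$, and the risk $E$ of continuing from $c$.

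The rival cannot rule out rare, unobserved transitions into $c$. In the relevant case this forces $mE\lesssim u^3D_0$. It also cannot rule out a reward shift of $N_{\max}^{-1/2}$ at any pair, which forces $\sigma_cE\lesssim uN_{\max}^{1/2}D_0$. The geometric mean of these bounds is $u^2N_{\max}^{1/4}D_0$, which is negligible once $R\gg N_{\max}^{1/4}$.

## 4 Standard Policy Improvement Methods

The standard safe method certifies $\min_{\Xi}\rho(\pi,\cdot)-\max_\Xi\rho(\pi_B,\cdot)$. A variant of the illustrative example of Petrik et al. shows that it needs overhead of order $N_{\max}$.

**Example 1.** Let $\gamma=1/2$ and let $S$ be a large integer. The initial state has two actions with $S^2$ samples each. The baseline action has mean reward $0$ and the other has $b=200\sqrt L/S$. Both lead to one terminal pair, which has mean reward $0$ and one sample. The terminal reward cancels in (1), and the simulation bound of Appendix A gives $\zeta^\star\ge b/2$. With overhead $R$ and $M\in\Xi$, the standard certificate is at most $b-\frac12\min\{1,\sqrt{L/R}\}$. This is positive only if $R=\Omega(S^2)=\Omega(N_{\max})$.

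The heuristic of Petrik et al. sets the errors at baseline actions to zero, and the guarantee of Laroche et al. (2019) permits an additive loss. Neither comes with a guarantee of the form in Definition 1.

## 5 Conclusion

Robust baseline regret is statistically the right objective: up to polynomial factors and at high confidence, it matches every safe learner with stationary outputs on every noisy instance. Its NP-hardness costs a factor of $N^{1/4}$ in data, and linear programming over policies with a small memory attains this cost.

Three questions remain open. **1)** Our polynomial factors are large, and their correct order is unknown. **2)** We do not know whether stationary outputs can attain $N^{3/2}$, or what the exponent is against rivals that use memory. **3)** Theorem 2 uses uneven counts, terminal pairs, and a growing horizon, so narrower classes of instances may admit smaller exponents.

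## A Error Bounds

We use the standard inequalities $h^2\le\|p-q\|_1\le2h$ and $h^2\le\mathrm{KL}\le\chi^2$, and the subadditivity of $h^2$ over product measures. We also use the *simulation bound*. Suppose the rows of two models differ by at most $2t$ in $\ell_1$ and their rewards by at most $t$. Then the occupancies of a stationary policy differ by at most $2H^2t$ in $\ell_1$, and its returns by at most $3H^2t$.

**Lemma 1.** *(a) The true model lies in $\Xi$ with probability at least $1-\delta$. (b) If $M$ is noisy, the laws of a batch with counts $N$ under $M$ and $M'$ have total variation distance at most $2\big(\sum_iN(i)\operatorname{dist}_i(M,M')^2\big)^{1/2}$.*

*Proof.* (a) By Chernoff's bound and $\mathrm{KL}\ge h^2$, each entry satisfies $\big(\sqrt{\widehat P(y|i)}-\sqrt{P(y|i)}\big)^2\le L/(nN(i))$, except with probability $2\exp(-L/n)\le\delta/(2n^2)$. By Hoeffding's inequality, $|\hat r(i)-r(i)|\le e(i)$, except with probability $2\exp(-L/2)\le\delta/(2n^2)$. Take a union bound.

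(b) The $\chi^2$ divergence between the reward laws is $(r'-r)^2/(1-r^2)\le\frac43(r'-r)^2$. Each sample from $i$ therefore contributes at most $\frac73\operatorname{dist}_i^2$ to $h^2$. ∎

## B Technical Lemmas

The first lemma is a form of the performance difference identity (Kakade and Langford, 2002). The second is an entrywise perturbation bound in the spirit of O'Cinneide (1993).

**Lemma 2.** *Fix a substochastic kernel $Q$.*

*(a) If the baseline has value function $v$ in $M=(P,r)$, then its advantage function in $M$ is $A_w$ for $w=r+\gamma(P-Q)v$.*

*(b) For any $P$ and $w$, the baseline has advantage function $A_w$ in $(P,\ w-\gamma(P-Q)v_w)$.*

*In both cases, the improvement of any policy is the expected discounted sum of $A_w$ along its trajectory under $P$. Moreover, $Zd^\pi_x=d^\pi_x-d^B_x$, and $Zf=0$ whenever each $f(x,\cdot)$ is proportional to $\pi_B(\cdot|x)$.*

*Proof.* In (a), we have $r+\gamma Pv=w+\gamma Qv$. Hence $v$ solves the Bellman equation of the baseline under $(Q,w)$, so $v=v_w$ and the advantages agree. Part (b) is the same identity read in reverse. The formulas for the improvement and for $Zd^\pi_x$ follow by telescoping. The last claim holds because $\sum_a\pi_B(a|x)A_w(x,a)=0$. ∎

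**Lemma 3.** *Let $T,T'$ be nonnegative $k\times k$ matrices with row sums at most $\gamma$. Let $G=(I-T)^{-1}$ and $G'=(I-T')^{-1}$.*

*(a) $G(x,y)G(y,z)\le H\,G(x,z)$ for all $x,y,z$.*

*(b) If $|T'-T|\le\eta T$ entrywise and $\eta kH\le1/2$, then $G'\le2G$.*

*Proof.* (a) Let $p$ be the probability that the killed chain $T$, started at $x$, visits $y$. Then $G(x,y)=pG(y,y)\le pH$ and $G(x,z)\ge pG(y,z)$.

(b) By (a), $G^2\le kHG$. Also $TG\le G$. The $j$-th term of the series $G'=\sum_{j\ge0}G((T'-T)G)^j$ is therefore at most $(\eta kH)^jG$ in absolute value. ∎

## C Proof of Theorem 1

Fix a batch with counts $N'$ for which $M\in\Xi$. Let $t_i=1/(35n^{3/2}H\sqrt{N(i)})$. For $c_1$ large, $2e(i)\le t_i$, so every $M'\in\Xi$ has $\operatorname{dist}_i(M',M)\le t_i$.

**Reduction to finitely many models.** Apply Lemma 2 with $Q=P$. For a nonterminal pair, let $\mathcal P_i$ be the polytope of distributions $p$ with $|\sqrt{p(y)}-\sqrt{P(y|i)}|\le t_i$ for all $y$. It is a box intersected with a hyperplane, so it has at most $4^n$ vertices. For a terminal pair, let $\mathcal P_i=\{0\}$. Let $\mathcal W=\{w:|w(i)-r(i)|\le3Ht_i\text{ for all }i\}$.

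By Lemma 2(a), every $M'\in\Xi$ satisfies $\Delta(\pi,M')=\langle d^\pi_{P'},A_w\rangle$ for some $(P',w)\in\prod_i\mathcal P_i\times\mathcal W$. Here $d^\pi_{P'}$ is the occupancy under $P'$. For $\pi\in\Pi_R$, the minimum of this expression is attained at a vertex. Indeed, it is linear in $w$, and for fixed $w$, choosing $P'$ is an MDP whose actions are the vertices of the $\mathcal P_i$.

There are at most $8^{n^2}$ vertices. Since $\|w\|_\infty\le1$ on $\mathcal W$, Lemma 2(b) realizes each vertex by a model $M_j$ with
$$\operatorname{dist}_i(M_j,M)\le5\sqrt nHt_i=\frac1{7n\sqrt{N(i)}}=:b_i.$$

**Change of measure.** Call a transition *rare* if $P(y|i)<1/(10n^2N(i))$. Let $\mathcal E$ be the event that the rival's batch contains no rare transition. Then $\Pr_M[\mathcal E]\ge0.9$.

Fix $M_j=(P',r')$ and a nonterminal pair $i$. On transitions that are not rare, $\sqrt{P'}\ge\sqrt P/2$, so $(P-P')^2/P'\le9(\sqrt P-\sqrt{P'})^2$. On all transitions, $P'\le2P+2(\sqrt P-\sqrt{P'})^2$. Hence
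$$\sum_{y\text{ not rare}}\frac{P^2}{P'}=1+\sum_{y\text{ not rare}}\frac{(P-P')^2}{P'}+\sum_{y\text{ rare}}(P'-2P)\le1+11b_i^2.$$
The corresponding sum for the reward is $1+(r-r')^2/(1-r'^2)\le1+3b_i^2$. The likelihood ratio of $M$ to $M_j$, restricted to $\mathcal E$, thus has second moment at most $\exp(14\sum_iN(i)b_i^2)\le2$ under $M_j$. By the Cauchy–Schwarz inequality and the safety of the rival,
$$\Pr\nolimits_M[\mathcal E\text{ and }\Delta(\pi,M_j)<\zeta]\le\sqrt{2\delta}.$$

Let $g<\zeta^\star(M,N)$ and take a rival that certifies $g$. Since $0.1+8^{n^2}\sqrt{2\delta}<1/2$, some output $\pi\in\Pi_R$ has $\Delta(\pi,M_j)\ge g$ for every $j$. The value of (1) is therefore at least $g$. ∎

## D Proof of Theorem 2

It is NP-hard to distinguish graphs on $k$ vertices whose independence number $\iota$ is at least $k^{4/5}$ from those with $\iota\le k^{1/5}$ (Håstad, 1999; Zuckerman, 2007). We may assume that $k$ is large and that the graph has an edge.

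We use the following observation. If $F(x,y)=F_0+F_1x+F_2y+F_{12}xy$ is at least $\zeta\ge0$ at the four points $(\pm\eta_1,\pm\eta_2)$, then
$$\zeta\le F_0,\qquad|F_2|\eta_2\le F_0,\qquad|F_{12}|\eta_1\eta_2\le F_0.\tag{5}$$
This follows by averaging over all four points and over suitable pairs of them.

**Construction.** Let the vertices be $1,\dots,k$, and let $\gamma=1-1/k$. Let $S=k^q$ for a large integer constant $q$, and let $b=2^{20}k^2L/S$. The states and actions are as follows.

- $\mathsf{coin}_v$ has one action. It leads to $\mathsf{head}_v$ with probability $\gamma$ and to $\mathsf{tail}_v$ otherwise.
- $\mathsf{pass}_v$ has one action. It leads to $\mathsf{next}_v$ with probability $\gamma$ and to $\mathsf{end}$ otherwise.
- In $\mathsf{head}_v$ and $\mathsf{next}_v$, an action names $\mathsf{coin}_{v+1}$ or $\mathsf{pass}_{v+1}$ (both mean $\mathsf{end}$ if $v=k$). It leads there with probability $\gamma$ and to $\mathsf{end}$ otherwise.
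- Each action in $\mathsf{head}_v$ has a variant that *selects* $v$. The variant has mean reward $b$, and its remaining probability $1/k$ leads to $\mathsf{sink}_v$ instead of $\mathsf{end}$.
- $\mathsf{tail}_v$ has an action leading to $\mathsf{end}$. For each $w\ge v$ not adjacent to $v$, including $w=v$, it also has an action leading to $\mathsf{sink}_w$.
- $\mathsf{knob}_v$ has an action leading to $\mathsf{sink}_v$ and an action leading to $\mathsf{end}$.
- $\mathsf{sink}_v$ and $\mathsf{end}$ have one terminal action each.

All other mean rewards are zero. The initial distribution puts $1/4$ on $\mathsf{coin}_1$, $1/4$ on $\mathsf{pass}_1$, and $1/(2k)$ on each knob. The baseline never selects. It names the next coin at heads and the next pass state at $\mathsf{next}_v$, and it moves from tails to $\mathsf{end}$ and from knobs to sinks.

The counts are $1$ at sinks, $S$ at coins, and $S^2$ elsewhere. Thus $n=O(k^2)$, $H=k$, $N_{\max}=S^2$, and $L$ is bounded by a polynomial in $k$ that does not depend on $q$. For $q$ large, this model $M$ is noisy.

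**The benchmark is large.** Let $U$ be a maximum independent set. The *first lane* consists of $\mathsf{coin}_v$ for $v\in U$ and $\mathsf{pass}_v$ for $v\notin U$. The *second lane* consists of the other coin and pass states. Let $\pi_U\in\Pi_R$ stay in its lane and select exactly at the heads of $U$. We complete its definition as follows.

For $v=k,\dots,1$, let $\pi_U$ move from $\mathsf{tail}_v$ to $\mathsf{sink}_w$ with probability $d^{\pi_U}_{\mathsf{head}_v}(\mathsf{sink}_w)/\gamma$, and to $\mathsf{end}$ otherwise. These probabilities sum to at most one. They are positive only if $v,w\in U$ and $w\ge v$, so the required actions exist. Both successors of each coin now have the same sink occupancies. By backward induction, the sink occupancies do not depend on the biases of the coins.

The lanes contribute at most $\gamma/(4k)$ to each sink, as one sees by letting all coins show heads. We can therefore set the knobs so that each sink has occupancy $\gamma/(2k)$, as under the baseline. In $M$, both policies give $\mathsf{coin}_v$ the occupancy $\gamma^{4(v-1)}/4$, and each head has occupancy at least $\gamma^{4k}/4\ge2^{-10}$.

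Suppose $M\in\Xi$ for a batch with counts $N$, and let $M'\in\Xi$. Put $t=4\sqrt{L/S}$. Then $\operatorname{dist}_i(M',M)$ is at most $t$ at coins, and at most $t^2$ at pairs other than coins and sinks. In particular, a coin has probability at most $t^2$ of leading anywhere except its head or tail.

Let $M''$ agree with $M$, except that it takes from $M'$ the probabilities of heads and the rewards at coins and sinks. By the simulation bound, $\Delta(\pi_U,M')\ge\Delta(\pi_U,M'')-6k^2t^2$. In $M''$, the sink rewards cancel exactly, the coin rewards are at most $t$ in absolute value, and each occupancy measure is within $2k^2t$ of that in $M$. For $q$ large, this gives
$$\Delta(\pi_U,M')\ge b(2^{-10}\iota-2k^2t)-10k^2t^2\ge2^{-11}b\iota.$$
Using (1) as the rival, we obtain $\zeta^\star(M,N)\ge2^{-11}b\iota$.

**Every safe certificate is small.** Consider any $\delta$-safe learner with overhead $R=\lceil KS^{2\alpha}\rceil$. Let
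$$\eta_1=\frac1{100k^3\sqrt{RS}},\qquad\eta_2=\frac1{100k^2\sqrt R}.$$
For each edge $v<w$, consider the four models that shift the probability of heads at $\mathsf{coin}_v$ by $x=\pm\eta_1$ and the mean reward at $\mathsf{sink}_w$ by $y=\pm\eta_2$. There are at most $2k^2$ such models. At the coin, $h^2\le\chi^2\le2k\eta_1^2$. By Lemma 1(b), each batch law is within $0.03/k^2$ of that under $M$. With probability at least $0.9$ under $M$, the output $(\pi,\zeta)$ therefore has improvement at least $\zeta$ in all of these models.

Fix such an output and an edge $v<w$. A trajectory visits $\mathsf{coin}_v$ at most once, and the sink is terminal. Hence the improvement has the form $F(x,y)$ in (5), even when $\pi$ depends on the history. Let $\Sigma$ be the random set of vertices that $\pi$ selects in $M$. Then $F_0\le b\,\mathbb E|\Sigma|\le bk$.

The coefficient $F_{12}$ is the derivative in $x$ of the occupancy of $\mathsf{sink}_w$ under $\pi$, because the baseline's occupancy there is constant. No trajectory reaches $\mathsf{sink}_w$ through $\mathsf{tail}_v$. The probability of each trajectory through $\mathsf{head}_v$ is proportional to $\gamma+x$, and the trajectories that avoid the coin are unaffected. Consequently,
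$$F_{12}\ge\frac{\gamma^{2k}}k\Pr[v,w\in\Sigma]\ge\frac{\Pr[v,w\in\Sigma]}{16k}.$$
By (5) and a union bound over the edges,
$$\Pr[\Sigma\text{ is not independent}]\le\frac{8k^4b}{\eta_1\eta_2}\le\operatorname{poly}(k)\,S^{2\alpha-1/2},$$
where the polynomial does not depend on $q$. Since $\alpha<1/4$, this is at most $1/k$ for $q$ large. Hence $\zeta\le F_0\le b(\iota+1)$.

**The reduction.** Sample a batch from $M$, run the learner, and accept if $\zeta>b(k^{1/5}+1)$. The batch has polynomial size. If $\iota\le k^{1/5}$, we accept with probability at most $0.1$. If $\iota\ge k^{4/5}$, then $n^{-1/4}\zeta^\star=\Omega(bk^{3/10})$, and we accept with probability at least $1/2$. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## E Proof of Theorem 3

We reduce from the same problem. After adding a vertex adjacent to all others, we may assume that no vertex is isolated. Let $\gamma=1/4$, $S=k^q$, and $b=200kL/S$.

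- $\mathsf{root}$ has one action, leading to a uniformly random $\mathsf{src}_v$.
- In $\mathsf{src}_v$, the baseline action leads to $\mathsf{wait}_v$, whose only action leads to $\mathsf{sink}_v$. A second action *selects* $v$. It has mean reward $b$ and leads to $\mathsf{edge}_{vw}$ for a uniformly random neighbor $w$.
- In $\mathsf{edge}_{vw}=\mathsf{edge}_{wv}$, the baseline action is terminal with mean reward $-1/2$. Two other actions lead to $\mathsf{sink}_v$ and to $\mathsf{sink}_w$.
- Each sink has one terminal action.

All other mean rewards are zero. The initial distribution puts $1/2$ on the root and $1/(2k)$ on each $\mathsf{src}_v$. The counts are $1$ at the root and the sinks, and $S^2$ elsewhere.

**The benchmark is large.** Let $\pi_U$ select a maximum independent set $U$. At each edge, it moves to the sink of an endpoint, choosing the endpoint in $U$ if there is one.

Change the root and the sink rewards arbitrarily. The value of $\pi_U$ minus that of $\pi_B$ is then $b\mathbf 1\{v\in U\}$ at $\mathsf{src}_v$, at least $1/4$ at edges, and $0$ at wait states and sinks. It is therefore nonnegative at the root as well, so the improvement is at least $b\iota/(2k)$. When $M\in\Xi$, the errors at the remaining pairs cost at most $24H^2\sqrt L/S\le b/(4k)$. Thus $\zeta^\star\ge b\iota/(4k)$.

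**Every safe certificate for a stationary policy is small.** Let $R=\lceil KS^{2\alpha}\rceil$ and $\eta=1/(100k^2\sqrt R)$. Let $\nu$ be the root's row. For each $v$, consider the four models that replace it by $\nu\pm\eta(\mathbf 1_{\mathsf{src}_v}-\nu)$ and shift the reward at $\mathsf{sink}_v$ by $\pm\eta$. At the root, $h^2\le k\eta^2$. By Lemma 1(b), with probability at least $0.9$ the output $(\pi,\zeta)$ is valid in all $4k$ models.

Let $p_v$ be the probability that $\pi$ selects $v$. Let $y_v$ be the probability that it then reaches $\mathsf{sink}_v$. Starting from $\mathsf{src}_v$, the occupancy of $\mathsf{sink}_v$ under $\pi$ minus that under $\pi_B$ is $z=-\gamma^2p_v(1-y_v)$. Let $\bar z$ be the same difference starting from $\nu$. In (5),
$$F_0\le\frac bk\sum_wp_w\le b,\qquad F_2=\frac{1+\gamma}2\bar z,\qquad F_{12}=\frac\gamma2(z-\bar z).$$
Hence $|z|\le10b/\eta^2$, that is, $p_v(1-y_v)\le160b/\eta^2$.

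Because $\pi$ is stationary, every edge has an endpoint $v$ whose sink is chosen there with probability at most $1/2$. For this endpoint, $1-y_v\ge1/(2k)$, and so
$$p_v\le320kb/\eta^2\le\operatorname{poly}(k)\,S^{2\alpha-1}\le1/k$$
for $q$ large. The vertices with $p_v>1/k$ are therefore independent, and $\zeta\le F_0\le b(\iota+1)/k$. Since $n=O(k^2)$, the reduction concludes as in Appendix D. ∎

## F Proof of Theorem 4

The algorithm solves polynomially many rational linear programs of polynomial size, which proves the running time. Let $\kappa(i)=\|\widehat P(\cdot|i)-Q(\cdot|i)\|_1$. This is zero at terminal pairs, and $\lambda(i)\le\kappa(i)\le2n\lambda(i)$ at the others.

### F.1 Excursions

Fix $u$ and $C$. Consider a policy that depends only on the state and the label. Run it under $Q$, where missing probability ends the process. An *excursion* starts at time zero or just after a checkpoint, and lasts up to and including the next checkpoint. Let $o_c$ be the discounted occupancy of one excursion with label $c$. Define
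$$T(c,y)=\gamma\sum_{i\in C}o_c(i)Q(y|i),\qquad T(c,*)=0,\qquad G=(I-T)^{-1}.$$
The rows of $T$ sum to at most $\gamma$. The occupancy accumulated with label $c$ is $f_c=s_co_c$, where $s_c=G(*,c)$, and these vectors satisfy (2). Conversely, every nonnegative solution of (2) is the labeled occupancy of the policy it defines. This is because (2) gives the balance equations of that policy, which have a unique solution.

The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. Suppose that $s_y\ge\sigma_y/2$ for all $y\in\mathcal X$. Using $G(y,c)\le H$ and Lemma 3(a), we obtain for $c\in\mathcal X$
$$\sum_{y\in\mathcal X}\varphi(\sigma_y)G(y,c)\le H\sum_{y\in\mathcal X}\varphi\Big(\frac{2s_yG(y,c)}H\Big)\le nH\varphi(2s_c).\tag{6}$$

### F.2 Safety

We show that the policy $\pi$ of any feasible solution satisfies $\Delta(\pi,M)\ge J$ for every $M\in\Xi$. Safety then follows from Lemma 1(a).

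**The advantage.** Let $v$ and $w$ be as in Lemma 2(a), and write $A=A_w$. Then
$$w-\hat w=(r-\hat r)+\gamma(P-\widehat P)v+\gamma(\widehat P-Q)(v-\hat v).$$
Since $e\le u$, the simulation bound gives $\|v-\hat v\|_\infty\le3H^2u$. Hence $|w-\hat w|\le3He+6nH^2u\lambda\le(\Gamma/n)e$. For every vector $f'$, it follows that
$$|\langle f',A\rangle-\operatorname{gain}(f')|\le\operatorname{risk}(f').\tag{7}$$

**The kernel.** After the switch to the baseline, the advantage terms have mean zero. Thus $\Delta(\pi,M)$ is the value of the labeled chain with reward $A$ and kernel
$$\widetilde Q(y|i)=(1-\lambda(i))P(y|i)\mathbf 1\{\widehat P(y|i)\ge\lambda(i)\}.$$
From any label and state, this value is a difference of two returns in $M$, so its absolute value is at most $2H$.

When $\widehat P\ge\lambda$, we have $e\le u\sqrt{\widehat P}$ and therefore $|P-\widehat P|\le3e\sqrt{\widehat P}$. This gives
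$$|\widetilde Q-Q|(y|i)\le3\min\big\{uQ(y|i),\ e(i)\sqrt{Q(y|i)}\big\},\qquad\|(\widetilde Q-Q)(\cdot|i)\|_1\le2e(i).\tag{8}$$

**Errors at checkpoints.** Let $Q'$ equal $\widetilde Q$ on $C$ and $Q$ elsewhere, and mark its quantities with primes. The vectors $o_c$ are unchanged, and $|T'-T|\le3uT$. There are at most $2n$ labels and $u\le1/(12nH)$. Lemma 3(b) therefore gives $s'\le2s$, and hence $f'\le2f$.

By (3), (8), and the Cauchy–Schwarz inequality,
$$\big|\big(s'(T'-T)\big)(y)\big|\le4\gamma\sum_{i\in C}d^B(i)\,|\widetilde Q-Q|(y|i)\le12\varphi(\sigma_y).$$
We have $s'-s=s'(T'-T)G$, and (3) implies $\sigma_c/2\le s_c\le2\sigma_c$. Since $\varphi(t)/t$ is nonincreasing, (6) yields
$$|s'_c-s_c|\le12nH\varphi(2s_c)\le24nH\omega_cs_c.$$
The value under $Q'$ is thus
$$\sum_cs'_c\langle o_c,A\rangle\ \ge\ \langle f,A\rangle-24nH\sum_{c\in\mathcal X}\omega_c|\langle f_c,A\rangle|.$$

**The remaining errors.** Passing from $Q'$ to $\widetilde Q$ changes only the nonterminal rows outside $C$. The value changes by at most $\sum_if'(i)\cdot2e(i)\cdot2H\le8H\sum_ie(i)f(i)$, where the sums run over these rows. Together with (7), this proves $\Delta(\pi,M)\ge J$.

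### F.3 Constraints on the Rival

Fix a batch with counts $N'$ for which $M\in\Xi$. There is nothing to prove if $\zeta^\star(M,N)=0$, so fix $0<g<\zeta^\star(M,N)$. Define
$$a_i=\frac{\varepsilon}{120Hn^3\sqrt{N(i)}},\qquad a=\min_ia_i.$$
Let $u$ be the largest power of two with
$$u\le\frac{\varepsilon a^{1/4}}{800nH\Gamma}.\tag{9}$$
The inequality $e(i)\le ua_i$ holds once $N'(i)\ge4L/(ua_i)^2$. Since $a^{-1/2}=(120Hn^3/\varepsilon)^{1/2}N_{\max}^{1/4}$, this follows from the hypothesis for $c_2$ large. In particular, the algorithm tries this $u$, and $\kappa(i)\le2na_i^2$.

**Test models.** For each $w\in\{\hat w\pm a_i\mathbf 1_i\}_i$, and each $\nu$ that is $p_0$ or a point mass, consider the model with
$$P'(\cdot|i)=Q(\cdot|i)+\kappa(i)\nu,\qquad r'=w-\gamma\kappa\langle\nu,v_w\rangle.$$
There are at most $3n^2$ such models. Since $\kappa(i)H\le a_i/2$ and $M$ is noisy, we have $\|w\|_\infty\le1$ and $|r'(i)-\hat r(i)|\le2a_i$. The rewards are therefore valid. Also $h(P'(\cdot|i),\widehat P(\cdot|i))\le\sqrt{2\kappa(i)}\le2\sqrt n\,a_i$. Each test model thus has $\operatorname{dist}_i\le3\sqrt n\,a_i$ from $M$.

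By Lemma 1(b), the law of the rival's batch under a test model is within $1/(20n^2)$ of its law under $M$. Take a rival that certifies $g$. Because $3n^2(\delta+1/(20n^2))<1/2$, one of its outputs $\pi\in\Pi_R$ has improvement at least $g$ in every test model. Fix this policy.

**Consequences.** With occupancies under $Q$, let $z_x=d^\pi_x-d^B_x$ and $z=d^\pi-d^B$. Put
$$D(x)=\operatorname{gain}(d^\pi_x)=\langle z_x,\hat w\rangle,\qquad E(x)=\operatorname{risk}(d_x^\pi),\qquad\mu(x)=\gamma\langle d^\pi_x,\kappa\rangle.$$
Define $D_0$, $E_0$, and $\mu$ in the same way from $d^\pi$. Note that $\mu(x)$ and $\mu$ are at most $\varepsilon/4$.

By Lemma 2(b), the improvement $V(x)$ from state $x$ in the test model $(w,\nu)$ satisfies
$$V(x)=\langle z_x,w\rangle+\mu(x)\langle\nu,V\rangle.$$
Taking $\nu=p_0$ gives $\langle z,w\rangle\ge(1-\mu)g$. Using both signs in $w$, we obtain
$$D_0\ge(1-\varepsilon/4)g,\qquad a_i|z(i)|\le D_0,\qquad E_0\le\Gamma uD_0.\tag{10}$$
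In particular, $\langle z,w\rangle\le2D_0$.

Taking $\nu$ to be the point mass at $x$ gives $\langle z,w\rangle+\mu\langle z_x,w\rangle/(1-\mu(x))\ge0$. Hence $\mu\langle z_x,w\rangle\ge-2D_0$, so $\mu a_i|z_x(i)|\le\mu D(x)+2D_0$ for every $i$. Summing over $i$ gives $\mu E(x)\le\Gamma u(\mu|D(x)|+2D_0)$. Let
$$Y(x)=\max\{3E(x)-|D(x)|,\ 0\}.$$
Since $3\Gamma u\le1$, we conclude that
$$\mu Y(x)\le6\Gamma uD_0.\tag{11}$$

We need a second bound on $Y$. Let $\tau(y)=\|\pi(\cdot|y)-\pi_B(\cdot|y)\|_1$. For any reward vector $w$, the action values of the baseline are at most $H\|w\|_\infty$ in absolute value. Lemma 2 therefore gives $\|z_x\|_1\le H\sum_yd^\pi_x(y)\tau(y)$. Moreover,
$$d^\pi(y)\big(\pi-\pi_B\big)(\cdot|y)=z(y,\cdot)-\pi_B(\cdot|y)\sum_{a'}z(y,a'),$$
so $\sum_yd^\pi(y)\tau(y)\le2\|z\|_1\le2nD_0/a$. By Lemma 3(a), $d^\pi(x)d^\pi_x(y)\le Hd^\pi(y)$. Combining these bounds with $E(x)\le(\Gamma u/n)\|z_x\|_1$ yields
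$$d^\pi(x)Y(x)\le6H^2\Gamma uD_0/a.\tag{12}$$

### F.4 A Feasible Solution

Let $C=\{i\text{ nonterminal}:e(i)d^B(i)\ge8uD_0\}$, which is one of the sets that the algorithm tries. By (10), $e(i)|z(i)|\le uD_0$. Therefore
$$\begin{aligned}&\tfrac78d^B(i)\le d^\pi(i)\le\tfrac98d^B(i)&&(i\in C),\\ &e(i)\big(d^\pi(i)+d^B(i)\big)\le17uD_0&&(i\notin C\text{ nonterminal}).\end{aligned}\tag{13}$$
It follows that $m=u^2\gamma\sum_{i\in C}d^B(i)\lambda(i)\le2u^2\mu$ and $\sigma_x\le2d^\pi(x)$. The geometric mean of (11) and (12) now gives the key estimate
$$\varphi(\sigma_x)Y(x)\le\sqrt{mY(x)\cdot\sigma_xY(x)}\le12H\Gamma\,\frac{u^2}{\sqrt a}\,D_0.\tag{14}$$

We modify $\pi$ so that it is followed slightly more where $D$ is positive and slightly less where $D$ is negative. Use the notation of Section F.1 with superscripts $\pi$ and $B$. Then $s^B_c=\sigma_c$ and $\frac78\sigma_c\le s^\pi_c\le\frac98\sigma_c$, so (6) applies to both policies.

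Let $\mathbf f^\pi=(s^\pi_co^\pi_c)_c$ be the labeled occupancy of $\pi$ from $p_0$. Let $\mathbf f^\pi_x=(G^\pi(x,c)o^\pi_c)_c$ be its labeled occupancy from state $x$ with label $x$. Define $\mathbf f^B$ and $\mathbf f^B_x$ likewise. Let $j_x=\pm48\Gamma\varphi(\sigma_x)$, with the sign chosen so that $j_xD(x)\ge0$. Our solution is
$$(f_c)_c=\Big(1-\frac\varepsilon4\Big)\mathbf f^\pi+\frac\varepsilon4\,\mathbf f^B+\sum_{x\in\mathcal X}j_x\big(\mathbf f^\pi_x-\mathbf f^B_x\big).$$

**Feasibility.** The vectors $\mathbf f^\pi_x$ and $\mathbf f^B_x$ satisfy the linear equations (2), with the source $p_0$ replaced by the same unit source at label and state $x$. These sources cancel, so (2) holds.

By (6) and (9), for either policy,
$$\sum_x|j_x|G(x,c)\le96\Gamma nHu\,s_c\le\frac\varepsilon8s_c.$$
The last sum in the solution thus changes the coefficients of $o^\pi_c$ and $o^B_c$ by at most $\frac\varepsilon8s^\pi_c$ and $\frac\varepsilon8s^B_c$. Consequently,
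$$f_c=\theta_co^\pi_c+\theta'_co^B_c,\qquad0\le\theta_c\le s^\pi_c,\qquad0\le\theta'_c\le s^B_c.$$
In particular, $f_c\ge0$ and $f\le d^\pi+d^B$. On $C$, (13) gives $|f-d^B|\le\frac18d^B+\frac18(d^\pi+d^B)\le\frac12d^B$, which proves (3).

**Objective value.** By Lemma 2, $Zf=(1-\varepsilon/4)z+\sum_xj_xz_x$. Hence
$$\operatorname{gain}(f)-\operatorname{risk}(f)\ge\Big(1-\frac\varepsilon4\Big)D_0-E_0+48\Gamma\sum_x\varphi(\sigma_x)\big(|D(x)|-E(x)\big).$$
By (13), the third term of (4) costs at most $136nHuD_0$.

For the last term, note that $Zo^B_c=0$ and $o^\pi_c=d^\pi_c-\sum_xT^\pi(c,x)d^\pi_x$ for $c\in\mathcal X$. Write $W=|D|+E$. Since $\theta_c\le2\sigma_c$ and $I+T^\pi\le G^\pi$,
$$|\operatorname{gain}(f_c)|+\operatorname{risk}(f_c)\le2\sigma_c\sum_xG^\pi(c,x)W(x).$$
We now use $\omega_c\sigma_c\le2\varphi(\sigma_c)$, inequality (6), and $\varphi(2s^\pi_x)\le\frac94\varphi(\sigma_x)$. The last term of (4) then costs at most
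$$24nH\cdot4\cdot\frac94nH\sum_x\varphi(\sigma_x)W(x)=24\Gamma\sum_x\varphi(\sigma_x)W(x).$$
Adding the terms and applying (10), (14), and (9), we obtain
$$\begin{aligned}J&\ge\Big(1-\frac\varepsilon4\Big)D_0-(\Gamma+136nH)uD_0-24\Gamma\sum_x\varphi(\sigma_x)Y(x)\\&\ge\Big(1-\frac\varepsilon4-(\Gamma+136nH)u-288nH\Gamma^2\frac{u^2}{\sqrt a}\Big)D_0\\&\ge\Big(1-\frac{3\varepsilon}4\Big)D_0\ \ge\ (1-\varepsilon)g.\end{aligned}$$
This holds for every $0<g<\zeta^\star(M,N)$ on the event $M\in\Xi$, which has probability at least $1-\delta$. ∎
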